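# Resilient State Recovery from a Weak Random Support Prior without Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering an $n$-dimensional state when $s$ of $M$ measurement channels are attacked classically requires $2s$-sparse observability. Zheng, Anubi and Dixon showed that an estimate of the attack support improves the error bound of a weighted $\ell_1$ decoder when its precision exceeds $50\%$. Their theorem assumes a restricted isometry property of order above $2s$, and $s<M/3$. We remove both assumptions when the errors of the prior are random and unseen by the attacker. Suppose channels are flagged independently, at known rates, and attacked channels are flagged more often by a margin $\Delta>0$. For every measurement matrix and every $a\in(0,1]$, sparse observability of order $K=(1+a)s+\tilde O(n/(a\Delta)^4)$ then suffices. Given a crude bound on the state, a polynomial-time decoder has error at most $(1+a)\varepsilon/\underline\sigma_K$ with high probability. Here $\varepsilon$ bounds the noise, and $\underline\sigma_K$ is the least singular value that can remain after $K$ channels are deleted. A decoder that is told the attack support cannot guarantee less than $\varepsilon/\underline\sigma_s$. The result extends to almost all priors of a given size and precision whenever the precision exceeds $s/M$, and a weaker version allows dependent flags with unknown rates. We also show that it cannot extend to adversarially placed prior errors.

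## 1 Notation and Preliminaries

Vectors are set in bold, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For symmetric matrices, $\preceq$ is the semidefinite order and $\lambda_{\min}$ is the least eigenvalue. We write $\sigma_{\min}(X)=\min_{\|\mathbf v\|=1}\|X\mathbf v\|$, which is zero if $X$ has no rows. For a set $\mathcal S$ of channels, $X_{\mathcal S}$ consists of the rows belonging to $\mathcal S$. The vector $\mathbf f_{-i}$ is $\mathbf f$ without its $i$th entry, and $\tilde O$ hides logarithmic factors.

Three standard facts are used.

1. *Ville's inequality.* A nonnegative supermartingale with deterministic $Y_0$ satisfies $\Pr(\sup_tY_t>b)\le Y_0/b$ for $b>0$.

2. *The Gibbs inequality.* Let $B\in\mathbb R^{d\times d}$ be symmetric and $\Phi=e^B/\operatorname{tr}e^B$. For every unit vector $\mathbf v$,
$$\operatorname{tr}(\Phi B)=\ln\operatorname{tr}e^B+\operatorname{tr}(\Phi\ln\Phi)\ge \mathbf v^\top B\mathbf v-\ln d.\tag{1}$$

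3. *The matrix Hoeffding inequality* [19, Theorem 1.3]. Let $X_i$ be independent, centered, symmetric $d\times d$ matrices with $X_i^2\preceq D_i^2$ for fixed symmetric $D_i$. For $b>0$,
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge b\Big)\le 2d\exp\Big(-\frac{b^2}{8\|\sum_iD_i^2\|}\Big).\tag{2}$$

## 2 Introduction

A cyber-physical system must often estimate its state from sensors of which some report values chosen by an attacker. Over a finite horizon the data take the form $\mathbf y=H\mathbf x+\mathbf e$, where $\mathbf e$ is arbitrary on $s$ of the $M$ channels and small elsewhere. Recovery from every such attack requires $H$ to keep full column rank after any $2s$ channels are deleted [2, 3]. In particular, a majority of the channels must be safe. The reconstruction problem is also NP-hard in general [4]. A recent account is given in [5].

An attack detector supplies an estimate $\hat{\mathcal T}$ of the attack support $\mathcal T$. In compressed sensing, such estimates are exploited by weighted $\ell_1$ minimization under isometry or null space conditions [6, 7]. Zheng and Anubi [8] applied this decoder to state estimation after pruning a random prior. The closest result to ours is the main theorem of Zheng, Anubi and Dixon [1, Theorem 5.3]. It assumes a quantitative row-restricted isometry property (Row-RIP) of order $(a_0+1)s$, where $a_0>1$ and $s\le M/(2a_0+1)$. Its conclusion is
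$$\|\hat{\mathbf x}-\mathbf x\|\le\frac{2\varepsilon_1}{\mu_2\sqrt{a_0s}},\tag{3}$$
where $\varepsilon_1$ bounds the $\ell_1$ norm of the noise. The constant $\mu_2$ benefits from the prior when the precision $\mathsf{PPV}=|\mathcal T\cap\hat{\mathcal T}|/|\hat{\mathcal T}|$ exceeds $1/2$. These hypotheses still imply $2s$-sparse observability and $s<M/3$. Thus the theorem does not cover the attacked majorities that appear in the simulations of [1].

Related problems arise in learning theory. Hardt and Moitra [9] recover a hyperplane from points in general position when the outlier fraction is of order $1/n$. Diakonikolas, Park and Tzamos [10] solve noise-free regression in general position from $\tilde O(n^3)$ samples when a random minority is corrupted. List-decodable regression [11] permits a corrupted majority under distributional assumptions on the rows. Finally, a noise-free safe measurement satisfies $(y_i-H_i\mathbf x)^2\le0$. Learning this condition from noisy flags is an instance of noise-tolerant halfspace learning [12], but in a lifted dimension of order $n^2$.

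**Contributions:** We give a polynomial-time decoder whose only requirement on $H$ is sparse observability. For independent flags with known rates, Theorem 5.6 attains the bound of a decoder that knows $\mathcal T$, up to a factor $1+a$ and the replacement of $s$ by $K=(1+a)s+\tilde O(n/(a\Delta)^4)$. Corollary 5.7 expresses this in the parameters of [1]:

| | [1, Theorem 5.3] | Corollary 5.7 |
|---|---|---|
| Property of $H$ | Row-RIP | sparse observability |
| Its order | above $2s$ | $(1+a)s+\tilde O(n/(a\Delta)^4)$ |
| Attack fraction | below $1/3$ | any value below $1$, given enough channels |
| The prior helps if | $\mathsf{PPV}>1/2$ | $\mathsf{PPV}>s/M$ |
| Priors of given size and precision | all | all but a fraction $\delta$ |

Theorem 5.5 treats dependent flags with unequal, unknown rates, at a larger order and error constant. To our knowledge, no earlier polynomial-time guarantee covers an attacked majority for arbitrary rows in general position, with a weak prior and a number of channels nearly linear in $n$.

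The improvement has two costs. A small fraction of priors is excluded, which Theorem 4.1 shows to be unavoidable. Also, the additive term in $K$ has a large constant, so $K<2s$ holds only when $s$ is large compared with $n$.

Several ingredients are borrowed. We cap leverage scores as in Cohen et al. [13], and score channels by a matrix exponential as in Dong, Hopkins and Li [14]. Charging the information revealed about an element to its chance of removal comes from the private set cover algorithm of Gupta et al. [15]. Controlling adaptivity through posteriors follows Jung et al. [16]. Lemma 5.2 adapts the Fisher information bound of Braunstein and Caves [17]. The unbiased signed weights are those of Natarajan et al. [18], and splitting a flag in two is a form of Bernoulli cloning [20]. The new element is a pruning procedure that reuses one set of flags over all its rounds while revealing very little about the flag of any surviving channel.

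Section 3 sets up the model, and Section 4 proves the lower bounds. Section 5 contains the decoders and their analysis. An example follows in Section 6, and Section 7 concludes.

## 3 Model Development and Resilience Properties

### 3.1 System Model

Let the plant $\mathbf x_{\tau+1}=A\mathbf x_\tau$ be observed through $C\in\mathbb R^{m\times n}$ for $T$ steps. Let $\mathbf x$ be the first state of the window, and let $H$ stack $C,CA,\dots,CA^{T-1}$. We partition the rows into $M$ channels:
$$\mathbf y_i=H_i\mathbf x+\mathbf e_i\quad(i=1,\dots,M),\qquad |\mathcal T|=s,\qquad\|\mathbf e_{\mathcal T^c}\|\le\varepsilon.\tag{4}$$
Channels in $\mathcal T$ are attacked, and their errors are unrestricted. The others are safe.

With one row per channel, $M=Tm$ and we obtain the model of [1], whose $\ell_1$ noise bound implies the bound in (4). With one sensor per channel, $M=m$ and we obtain the fixed-support model of [2, 3]. Our results hold for any matrix $H$ and any partition. We take $\varepsilon>0$. For noise-free data it is an arbitrary tolerance.

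### 3.2 Sparse Observability and Support Priors

**Definition 3.1 (Sparse Observability).** For real $K\ge0$, let
$$\underline\sigma_K=\min_{|\mathcal S|\le K}\sigma_{\min}(H_{\mathcal S^c}).$$
The matrix $H$ is $K$-sparse observable if $\underline\sigma_K>0$.

**Remark 3.2.** The lower Row-RIP inequality in [1] is stated for all small sets of rows, and fails for a single row when $n\ge2$. The proof of (3) uses only the upper inequality, so we compare with that weaker hypothesis. Write it as $\|H_{\mathcal S}\|\le\overline\sigma$ for $|\mathcal S|\le(a_0+1)s$. The constants in that proof satisfy
$$0<\mu_1<\sigma_{\min}(H)-(1+a_0^{-1/2})\overline\sigma,\qquad \mu_2\le\mu_1+a_0^{-1/2}\overline\sigma.$$
Hence $\underline\sigma_{(a_0+1)s}\ge\sigma_{\min}(H)-\overline\sigma>\max(\mu_2,0)$. So the hypotheses of [1] imply sparse observability of order $(a_0+1)s$.

Let $f_i=1$ if $i\in\hat{\mathcal T}$, and $f_i=0$ otherwise. Throughout, $H,\mathbf x,\mathbf e$ and $\mathcal T$ are arbitrary and fixed. Probabilities refer to the flags $\mathbf f$ and to the decoder's own randomness. Thus the attacker may know the system, the state, the noise and the algorithm, but not the realized flags.

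**Definition 3.3 (Random Support Priors).** Let $0\le q_0<q_1\le1$ and $\Delta=q_1-q_0$.

1. A *Bernoulli prior with rates $q_0,q_1$* has independent flags, with mean $q_1$ on $\mathcal T$ and mean $q_0$ on $\mathcal T^c$.
2. For $1\le\Gamma\le1/\Delta$, a prior is *$(\Delta,\Gamma)$-informative* if, for some such $q_0,q_1$, the probabilities $\pi_i=\Pr(f_i=1\mid\mathbf f_{-i})$ almost surely satisfy
$$q_1\le\pi_i\le q_0+\Gamma\Delta\quad(i\in\mathcal T),\qquad q_1-\Gamma\Delta\le\pi_i\le q_0\quad(i\in\mathcal T^c).\tag{5}$$

A Bernoulli prior is $(\Delta,1)$-informative. In the agreement model used for the simulations of [1], flag $i$ is correct with some probability $p_i$. If these events are independent and all $p_i\ge p>1/2$, then (5) holds with $\Delta=2p-1$ and $\Gamma=p/(2p-1)$.

## 4 Vulnerability Analysis

This section identifies the benchmark for any prior. It also explains why both the worst-case prior and the weighted $\ell_1$ decoder must be given up. Let $TP,FP,FN,TN$ be the numbers of true positives, false positives, false negatives and true negatives of $\hat{\mathcal T}$. The first two parts below are standard indistinguishability arguments.

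**Theorem 4.1 (Limits of Recovery).**

1. *For every $H$ and $s$, any decoder, even one told $\mathcal T$, has error at least $\varepsilon/\underline\sigma_s$ with probability at least $1/2$ on some instance of (4). If $\underline\sigma_s=0$, the error can be made arbitrarily large.*
2. *Fix the four counts, and suppose $b=\min(TP,FP)+\min(FN,TN)\ge1$. There is an $(s+b-1)$-sparse observable $H\in\mathbb R^{M\times1}$ with two noise-free instances that share $\mathbf y$, $\hat{\mathcal T}$ and these counts, but have arbitrarily distant states.*
3. *For $0<s<M$, there are an $(M-1)$-sparse observable $H\in\mathbb R^{M\times1}$ and a noise-free instance with the following property. For every prior with $FN\ge1$ and every weight $\omega\in[0,1]$ on $\hat{\mathcal T}$, the weighted $\ell_1$ decoder makes an error of any prescribed size.*

*Proof.* For part 1, choose $\mathcal T$ of size $s$ and a unit vector $\mathbf v$ with $\|H_{\mathcal T^c}\mathbf v\|=\underline\sigma_s$. Both states $\pm\varepsilon\mathbf v/\underline\sigma_s$ are consistent with $\mathbf y=\mathbf 0$. Every estimate is at distance at least $\varepsilon/\underline\sigma_s$ from one of them. If $\underline\sigma_s=0$, all multiples of $\mathbf v$ are consistent.

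For part 2, form $\mathcal T'$ from $\mathcal T$ by exchanging $\min(TP,FP)$ attacked channels for safe ones inside $\hat{\mathcal T}$, and $\min(FN,TN)$ outside it. The counts are unchanged, and $|\mathcal T\cup\mathcal T'|=s+b$. Let $H$ be the indicator vector of this union. Put $y_i=\alpha$ on $\mathcal T\setminus\mathcal T'$, $y_i=2\alpha$ on $\mathcal T\cap\mathcal T'$, and $y_i=0$ elsewhere. These data arise from $x=0$ with support $\mathcal T$, and from $x=\alpha$ with support $\mathcal T'$.

For part 3, let $x=0$. Take $(H_i,y_i)=(M,\alpha M)$ on $\mathcal T$ and $(H_i,y_i)=(1,0)$ elsewhere. The weighted cost of an estimate $z$ is
$$M(FN+\omega\,TP)\,|z-\alpha|+(TN+\omega\,FP)\,|z|.$$
The first coefficient is at least $M$ and the second is at most $M-s$. So the unique minimizer is $\alpha$. ∎

**Remark 4.2.** If all four counts are fixed positive fractions of $M$, then $b$ is proportional to $s$. Part 2 therefore rules out an order of $(1+o(1))s$ for any guarantee that covers every prior of a given size and precision.

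## 5 Resilient State Recovery

Fix an accuracy $a\in(0,1]$ and a failure probability $\delta\in(0,1)$. Put
$$d=n+1,\qquad \ell=\ln\frac{12Md}{\delta},\qquad\theta=\frac a{10},\qquad r=\frac{c_0\,d\,\ell^4}{(a\Delta)^4},\tag{6}$$
where $c_0=10^9$. This constant has not been optimized. The decoders use a regularization parameter $\eta>0$ such that
$$\eta\,(1+\|\mathbf x\|^2)\le a\varepsilon^2.\tag{7}$$
Any upper bound on $\|\mathbf x\|$ provides one. For example, $\|\mathbf x\|\le(\|\mathbf y\|+\varepsilon)/\mu$ whenever $0<\mu\le\underline\sigma_s$.

We count exact real operations, including scalar exponentials, random draws and symmetric eigendecompositions. *Polynomial time* means polynomial in the dimensions of $H$, in $1/a$, $1/\Delta$ and $\ln(1/\delta)$, and in $\ln(2+\|[H\ \ \mathbf y]\|_F^2/\eta)$. Thus the attack magnitude and the bound on the state enter only through logarithms.

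### 5.1 Randomized Pruning

Let $G_i=[H_i\ \ \mathbf y_i]^\top[H_i\ \ \mathbf y_i]\in\mathbb R^{d\times d}$. Its quadratic form at the vector $(-\mathbf z,1)$ equals $\|\mathbf y_i-H_i\mathbf z\|^2$. For weights $\mathbf u\in[0,1]^M$, define
$$\Sigma=\Delta\eta I+\sum_{i=1}^Mu_iG_i,\qquad L_0=\Delta\eta\,\Sigma^{-1},\qquad L_i=u_i\Sigma^{-1/2}G_i\Sigma^{-1/2}.$$
The matrices $L_0,\dots,L_M$ are positive semidefinite and sum to $I$. Set
$$\kappa=\frac{\theta\Delta}{4\ell},\qquad\beta=\frac{8\ell^2}{(\theta\Delta)^2},\qquad\text{so that}\qquad 2\kappa\ell+\frac{\ell}{\kappa\beta}=\theta\Delta.\tag{8}$$

The procedure starts from $\mathbf u=\mathbf 1$. Round $t=0,1,\dots$ has three steps.

1. **Cap.** While some $i\ge1$ has $\operatorname{tr}L_i>\beta^{-2}$, halve $u_i$ for the least such $i$ and recompute the matrices. Call the resulting weights $\mathbf u^t$.
2. **Randomize.** Given $\mathbf f$, draw fresh independent signs $g_i\in\{-1,1\}$ with means $\kappa f_i$. Put $B=\beta\sum_{i\ge1}g_iL_i$ and $\Phi=e^B/\operatorname{tr}e^B$.
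3. **Delete.** Draw $J_t\in\{0,\dots,M\}$, choosing $j$ with probability $\operatorname{tr}(L_j\Phi)$. If $J_t\ge1$, set $u_{J_t}=0$.

Weights never increase, and a deleted channel is never drawn again. The vector $\mathbf u^t$ is measurable with respect to $\mathcal F_t=\sigma(J_0,\dots,J_{t-1})$. We measure progress by the following matrix, evaluated at $\mathbf u^t$ and unknown to the decoder:
$$S_t=\Delta^{-1}L_0+\sum_{i\in\mathcal T^c}L_i=\Sigma^{-1/2}\Big(\eta I+\sum_{i\in\mathcal T^c}u_i^tG_i\Big)\Sigma^{-1/2}.\tag{9}$$
A small eigenvalue of $S_t$ indicates a direction dominated by attacked channels. We will show that step 3 tends to delete attacked channels as long as such a direction exists.

**Lemma 5.1 (Capping).** *In every round, at most $2d\beta^2$ channels have $0<u_i^t<1$. Over the whole run, channel $i$ is halved at most $1+\log_2(1+\beta^2\operatorname{tr}G_i/(\Delta\eta))$ times.*

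*Proof.* We have $\operatorname{tr}L_i=u_i\operatorname{tr}(G_i\Sigma^{-1})$, and $\Sigma^{-1}$ can only increase during the run. So a channel that has been halved and not deleted satisfies $\operatorname{tr}L_i>\beta^{-2}/2$. The traces sum to $d$, which gives the first claim. The second follows from $\operatorname{tr}L_i\le u_i\operatorname{tr}G_i/(\Delta\eta)$. ∎

The main difficulty is that the matrices $L_i$ depend on earlier deletions, and hence on the flags. The next lemma bounds the influence of one sign on a draw by the probability that its own channel is drawn.

**Lemma 5.2 (Sensitivity of One Draw).** *Let $L_0,\dots,L_M\succeq0$ sum to $I$. Fix $i$ with $\|L_i\|\le\beta^{-2}$ and a symmetric matrix $B_0$. Let*
$$p_j(z)=\frac{\operatorname{tr}(L_je^{B_0+zL_i})}{\operatorname{tr}e^{B_0+zL_i}},\qquad p_j^\pm=p_j(\pm\beta).$$
*Then, with the convention $0/0=0$,*
$$0\le p_i^+-p_i^-\le\frac{p_i^++p_i^-}{\beta},\qquad\sum_j\frac{(p_j^+-p_j^-)^2}{p_j^++p_j^-}\le2p_i^+.\tag{10}$$

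*Proof.* The case $L_i=0$ is trivial. Omit all indices with $L_j=0$, so that every $p_j$ is positive. Let $\Phi(z)$ be the normalized exponential, and put $\tilde L=L_i-p_i(z)I$. Duhamel's formula gives $\Phi'=\int_0^1\Phi^w\tilde L\Phi^{1-w}dw$. In an orthonormal eigenbasis of $\Phi(z)$, with eigenvalues $\phi_k$, this reads
$$\Phi'_{kl}=\Lambda_{kl}\tilde L_{kl},\qquad0<\Lambda_{kl}=\int_0^1\phi_k^w\phi_l^{1-w}dw\le\frac{\phi_k+\phi_l}2.$$
Moreover,
$$V:=\sum_{k,l}\frac{\phi_k+\phi_l}2\tilde L_{kl}^2=\operatorname{tr}(\Phi L_i^2)-p_i^2\le\beta^{-2}p_i.$$

Since $\operatorname{tr}\Phi'=0$, we have $p_i'=\operatorname{tr}(\tilde L\Phi')=\sum_{k,l}\Lambda_{kl}\tilde L_{kl}^2\in[0,\beta^{-2}p_i]$. Thus $p_i$ is nondecreasing and $1\le p_i^+/p_i^-\le e^{2/\beta}$. The first claim follows from $\tanh(1/\beta)\le1/\beta$.

Next define the symmetric matrix $\Xi$ by $\Xi_{kl}=2\Lambda_{kl}\tilde L_{kl}/(\phi_k+\phi_l)$. Then $\Phi'=(\Xi\Phi+\Phi\Xi)/2$. Also $|\Xi_{kl}|\le|\tilde L_{kl}|$, so $\operatorname{tr}(\Phi\Xi^2)\le V$. The Cauchy–Schwarz inequality for $L_j^{1/2}\Phi^{1/2}$ and $L_j^{1/2}\Xi\Phi^{1/2}$ gives
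$$(p_j')^2=\big(\operatorname{tr}(L_j\Xi\Phi)\big)^2\le p_j\operatorname{tr}(L_j\Xi\Phi\Xi).$$
Hence $\sum_j(p_j')^2/p_j\le V\le\beta^{-2}p_i^+$ on $[-\beta,\beta]$. The curve $z\mapsto(\sqrt{p_j(z)})_j$ therefore has speed at most $\sqrt{p_i^+}/(2\beta)$, and
$$\sum_j\Big(\sqrt{p_j^+}-\sqrt{p_j^-}\Big)^2\le p_i^+.$$
The inequality $(p-q)^2\le2(p+q)(\sqrt p-\sqrt q)^2$ completes the proof. ∎

Let $\mathcal G_t^i$ be generated by $\mathcal F_t$ and $\mathbf f_{-i}$. Define
$$\pi_i(t)=\Pr(f_i=1\mid\mathcal G_t^i),\qquad W_t=\max_{i:\,u_i^t>0}|\pi_i(t)-\pi_i|,$$
where an empty maximum is zero. Note that $\pi_i(0)=\pi_i$.

**Lemma 5.3 (Posterior of Surviving Flags).** *For any distribution of $\mathbf f$, the signs of round $t$ satisfy*
$$\mathbb E[g_i1\{J_t=i\}\mid\mathcal G_t^i]\le\big(\kappa\pi_i(t)+\beta^{-1}\big)\Pr(J_t=i\mid\mathcal G_t^i).\tag{11}$$
*Moreover, with probability at least $1-\delta/3$, every $t\ge0$ satisfies*
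$$\mathbb E[W_t\mid\mathcal F_t]\le\kappa\ell.\tag{12}$$

*Proof.* Fix $i$ and condition on $\mathcal G_t^i$. Let $Q^\pm$ be the law of $J_t$ when $g_i=\pm1$, averaged over the other signs. The law of those signs depends only on $\mathbf f_{-i}$. Since $(p-q)^2/(p+q)$ is jointly convex, (10) also holds for $Q^\pm$. With $Q=(Q^++Q^-)/2$ and $R=(Q^+-Q^-)/2$, we obtain
$$\sum_jR_j=0,\qquad|R_j|\le Q_j,\qquad0\le R_i\le Q_i/\beta,\qquad\sum_jR_j^2/Q_j\le2Q_i.\tag{13}$$

Given also $f_i$, the law of $J_t$ is $Q+\kappa f_iR$. Write $\pi=\pi_i(t)$. The law of $J_t$ given $\mathcal G_t^i$ is then $P=Q+\kappa\pi R$. Because $\kappa\le1/2$, (13) gives $P_j\ge Q_j/2$ for all $j$. It also gives $P_i\ge Q_i$. The left side of (11) equals
$$\tfrac{1+\kappa\pi}2Q_i^+-\tfrac{1-\kappa\pi}2Q_i^-=R_i+\kappa\pi Q_i\le(\beta^{-1}+\kappa\pi)P_i,$$
which proves (11).

By Bayes' rule,
$$\xi:=\frac{\pi_i(t+1)-\pi_i(t)}\kappa=\pi(1-\pi)\frac{R_{J_t}}{P_{J_t}}.$$
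From (13) and $\pi(1-\pi)\le1/4$ we get $|\xi|\le1/2$, $\mathbb E[\xi\mid\mathcal G_t^i]=0$ and $\mathbb E[\xi^2\mid\mathcal G_t^i]\le P_i/4$. Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that
$$\mathbb E\big[e^{\pm\xi}1\{J_t\ne i\}\mid\mathcal G_t^i\big]\le1+\tfrac14P_i-e^{-1/2}P_i\le1.$$
Consequently
$$X_i(t)=1\{u_i^t>0\}\cosh\frac{\pi_i(t)-\pi_i}{\kappa}$$
is a supermartingale for $(\mathcal G_t^i)_t$, with $X_i(0)=1$.

Put $Y_t=\sum_i\mathbb E[X_i(t)\mid\mathcal F_t]$. As $\mathcal F_t\subseteq\mathcal G_t^i$ for every $i$,
$$\mathbb E[Y_{t+1}\mid\mathcal F_t]=\sum_i\mathbb E\big[\,\mathbb E[X_i(t+1)\mid\mathcal G_t^i]\,\big|\,\mathcal F_t\big]\le Y_t.$$
Since $Y_0=M$, Ville's inequality gives $\sup_tY_t\le3M/\delta$ with probability at least $1-\delta/3$. If no channel survives, (12) is trivial. Otherwise $e^{W_t/\kappa}\le2\sum_iX_i(t)$, and on this event Jensen's inequality yields $\mathbb E[W_t\mid\mathcal F_t]\le\kappa\ln(2Y_t)\le\kappa\ell$. ∎

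**Lemma 5.4 (Progress of Pruning).** *Let the prior be $(\Delta,\Gamma)$-informative. Let $h_t\le s$ count the attacked channels deleted before round $t$, and let*
$$t^\star=\min\{t:\lambda_{\min}(S_t)\ge3\theta/\Gamma\}.$$
*With probability at least $1-2\delta/3$, the time $t^\star$ is finite and*
$$t^\star\le(1+a)\Gamma h_{t^\star}+20\Gamma\ell/a.\tag{14}$$

*Proof.* Consider a round in which (12) holds. Choose an $\mathcal F_t$-measurable unit eigenvector $\mathbf v$ for $\lambda_{\min}(S_t)$, and put $b_j=\mathbf v^\top L_j\mathbf v$. These numbers are nonnegative, sum to one, and vanish on deleted channels. By (1),
$$\sum_{i\ge1}g_i\operatorname{tr}(L_i\Phi)\ge\sum_{i\ge1}g_ib_i-\frac{\ln d}\beta.$$

Take expectations given $\mathcal F_t$. The left side becomes $\sum_i\mathbb E[g_i1\{J_t=i\}\mid\mathcal F_t]$, to which (11) applies. On the right, $\mathbb E[g_i\mid\mathcal F_t]=\kappa\,\mathbb E[\pi_i(t)\mid\mathcal F_t]$. Set $\pi_0(t)=\pi_0=0$. Using $1+\ln d\le\ell$, we obtain
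$$\mathbb E[\pi_{J_t}(t)\mid\mathcal F_t]\ge\sum_{i\ge1}b_i\,\mathbb E[\pi_i(t)\mid\mathcal F_t]-\frac{\ell}{\kappa\beta}.$$
Only channels with $u_i^t>0$ contribute to either side. So (12) and (8) give
$$\mathbb E[\pi_{J_t}\mid\mathcal F_t]\ge\sum_{i\ge1}b_i\,\mathbb E[\pi_i\mid\mathcal F_t]-\theta\Delta.$$

By (5), the left side is at most $q_0+\Gamma\Delta\Pr(J_t\in\mathcal T\mid\mathcal F_t)$. By (5), (9) and $q_1\le\Gamma$, the sum on the right is at least
$$q_1(1-b_0)-\Gamma\Delta\sum_{i\in\mathcal T^c}b_i\ge q_1-\Gamma\Delta\,\lambda_{\min}(S_t).$$
Therefore
$$\Pr(J_t\in\mathcal T\mid\mathcal F_t)\ge\frac{1-\theta}\Gamma-\lambda_{\min}(S_t).\tag{15}$$

Let $t^\circ$ be the first round in which (12) fails. Both $t^\circ$ and $t^\star$ are stopping times for $(\mathcal F_t)$. Before their minimum, the probability in (15) is at least $p=(1-4\theta)/\Gamma$. Hence
$$\exp\big((1-e^{-\theta})pt-\theta h_t\big),$$
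stopped at that minimum, is a supermartingale starting at $1$. By Lemma 5.3 and Ville's inequality, with probability at least $1-2\delta/3$ we have $t^\circ=\infty$ and
$$(1-e^{-\theta})pt\le\theta h_t+\ell\qquad\text{for all finite }t\le t^\star.$$
As $h_t\le s$, this forces $t^\star<\infty$. Finally, $(1-e^{-\theta})(1-4\theta)\ge\theta(1-5\theta)\ge\theta/(1+a)$, which gives (14). ∎

### 5.2 Resilient Recovery with an Uncalibrated Support Prior

The first decoder knows $\Delta$, $\Gamma$ and a bound $\bar s\ge s$, but not the flag probabilities. It computes $\mathbf u^N$ for $N=\lceil(1+a)\Gamma\bar s+20\Gamma\ell/a\rceil$. It then discards $\mathcal P=\{i:u_i^N<1\}$ and applies least squares to the remaining channels.

**Theorem 5.5 (Recovery with Dependent Flags).** *Consider (4) with a $(\Delta,\Gamma)$-informative prior, and assume (7). Suppose $H$ is $K$-sparse observable for $K=(1+a)\Gamma\bar s+r$. The decoder runs in polynomial time and, with probability at least $1-\delta$,*
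$$\|\hat{\mathbf x}-\mathbf x\|\le3\sqrt{\frac\Gamma a}\,\frac{\varepsilon}{\underline\sigma_K}.$$

*Proof.* Lemma 5.1 gives the running time. Together with $\Gamma\le1/\Delta$, it also gives $|\mathcal P|\le N+2d\beta^2\le K$.

On the event of Lemma 5.4 we have $t^\star\le N$. At round $t^\star$,
$$\frac{3\theta}{\Gamma}\Sigma\preceq\eta I+\sum_{i\in\mathcal T^c}u_i^{t^\star}G_i.$$
Evaluate both quadratic forms at $(-\mathbf x,1)$. Since the weights never increase, (7) yields
$$\|\mathbf e_{\mathcal P^c}\|^2\le\sum_iu_i^{t^\star}\|\mathbf e_i\|^2\le\frac\Gamma{3\theta}(1+a)\varepsilon^2\le\frac{9\Gamma}a\varepsilon^2.$$
The vector $H_{\mathcal P^c}(\hat{\mathbf x}-\mathbf x)$ is an orthogonal projection of $\mathbf e_{\mathcal P^c}$, and $\sigma_{\min}(H_{\mathcal P^c})\ge\underline\sigma_K$. The bound follows. ∎

### 5.3 Resilient Recovery with a Calibrated Support Prior

For a Bernoulli prior with known rates, signed weights can cancel the attack that survives pruning. The decoder has three stages.

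1. **Split the flags.** Put $\Delta'=\Delta/5$. Let $\nu_0$ and $\nu_1$ be the laws of two independent bits with common mean $1/2$ and $1/2+\Delta'$, respectively. Independently for each $i$, draw $(f_i',f_i'')$ from
$$\nu_0+\frac{f_i-q_0}{\Delta}(\nu_1-\nu_0).\tag{16}$$
Set $\omega_i=(1/2+\Delta'-f_i'')/\Delta'$.

2. **Prune.** Run the procedure of Section 5.1 with $\mathbf f'$ and $\Delta'$ in place of $\mathbf f$ and $\Delta$, up to round $N=\lceil2M+20\ell/a\rceil$. Let $\hat t$ be the first round in which
$$\hat S_t:=\Sigma^{-1/2}\Big(\eta I+\sum_{i=1}^M\omega_iu_i^tG_i\Big)\Sigma^{-1/2}\succeq2\theta I.\tag{17}$$
If there is no such round, return $\mathbf 0$.

3. **Estimate.** Return
$$\hat{\mathbf x}=\arg\min_{\mathbf z}\ \sum_{i=1}^M\omega_iu_i^{\hat t}\|\mathbf y_i-H_i\mathbf z\|^2+\eta(1+\|\mathbf z\|^2).\tag{18}$$

Although the weights $\omega_i$ can be negative, (17) certifies that (18) is a strictly convex quadratic program.

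**Theorem 5.6 (Near-Oracle Recovery with Support Prior).** *Consider (4) with any matrix $H$ and a Bernoulli prior with known rates $q_0<q_1$. Let $r$ be as in (6), and assume (7). Suppose $H$ is $K$-sparse observable for*
$$K=(1+a)s+r.$$
*The decoder runs in polynomial time and, with probability at least $1-\delta$,*
$$\|\hat{\mathbf x}-\mathbf x\|\le\frac{(1+a)\,\varepsilon}{\underline\sigma_K}.\tag{19}$$

*Proof.* In this proof $\Sigma$, $L_i$, $S_t$ and $\beta$ refer to the run with $\Delta'$. The running time follows from Lemma 5.1.

First we check the splitting. Pointwise, $\nu_0=1/4$ and $|\nu_1-\nu_0|\le\Delta'+\Delta'^2\le\Delta/4$. So (16) is a probability distribution. Its average over $f_i$ is $\nu_0$ on a safe channel and $\nu_1$ on an attacked channel. Thus $\mathbf f'$ and $\mathbf f''$ are independent Bernoulli priors with rates $1/2$ and $1/2+\Delta'$. It follows that the $\omega_i$ are independent of each other and of the pruning run. They satisfy
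$$\mathbb E\omega_i=1\{i\in\mathcal T^c\},\qquad|\omega_i-\mathbb E\omega_i|\le1/\Delta'.$$

Next, condition on the whole pruning run. In each round,
$$\hat S_t-S_t=\sum_{i\ge1}(\omega_i-\mathbb E\omega_i)L_i,\qquad\sum_{i\ge1}L_i^2\preceq\beta^{-2}I.$$
We have $\theta^4\Delta'^2\beta^2/8=8\ell^4/\Delta'^2\ge\ell$. So (2) bounds the probability that $\|\hat S_t-S_t\|>\theta^2$ by $2de^{-\ell}$. The weights change between rounds only after a deletion, so $\mathbf u^t$ takes at most $M+1$ values. With probability at least $1-\delta/3$, therefore,
$$\|\hat S_t-S_t\|\le\theta^2\qquad\text{for all }t\le N.\tag{20}$$
Assume from now on that (20) holds, and that (14) holds with $\Gamma=1$. This has probability at least $1-\delta$.

Then $t^\star\le N$ and $\hat S_{t^\star}\succeq(3\theta-\theta^2)I\succeq2\theta I$. Hence $\hat t$ exists and $\hat t\le t^\star$. By (17) and (20), $S_{\hat t}\succeq\theta I$. Using (20) once more,
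$$(1-\theta)S_{\hat t}\preceq\hat S_{\hat t}\preceq(1+\theta)S_{\hat t}.\tag{21}$$

The number of safe channels deleted before round $\hat t$ is at most $t^\star-h_{t^\star}\le as+20\ell/a$. By Lemma 5.1, at most $2d\beta^2=8\cdot10^8\,d\ell^4/(a\Delta)^4$ further safe channels have weight below one. So all but at most $K$ channels are safe and have weight one. This gives
$$\Omega:=\eta I+\sum_{i\in\mathcal T^c}u_i^{\hat t}H_i^\top H_i\succeq\underline\sigma_K^2I.\tag{22}$$

Finally, let $\hat F$ be the objective in (18), and define its attack-free counterpart
$$F(\mathbf z)=\sum_{i\in\mathcal T^c}u_i^{\hat t}\|\mathbf y_i-H_i\mathbf z\|^2+\eta(1+\|\mathbf z\|^2).$$
By (21), $(1-\theta)F\le\hat F\le(1+\theta)F$ everywhere. Let $\mathbf x_F$ minimize $F$, with value $F_0$. Then $F(\mathbf z)=F_0+\|\Omega^{1/2}(\mathbf z-\mathbf x_F)\|^2$. Optimality of $\hat{\mathbf x}$ for $\hat F$ gives
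$$F(\hat{\mathbf x})\le\frac{1+\theta}{1-\theta}F_0\le(1+a)F_0.$$
Also $F(\mathbf x)\le(1+a)\varepsilon^2$ by (4) and (7). The triangle and Cauchy–Schwarz inequalities now yield
$$\|\Omega^{1/2}(\hat{\mathbf x}-\mathbf x)\|\le\sqrt{aF_0}+\sqrt{F(\mathbf x)-F_0}\le\sqrt{(1+a)F(\mathbf x)}\le(1+a)\varepsilon.$$
Together with (22), this proves (19). ∎

We now describe the prior only by its size and precision, as in [1].

**Corollary 5.7 (Recovery in Terms of Precision).** *Consider (4) with $P_A=s/M\in(0,1)$, and assume (7). Let $\rho>0$ and $\mathsf{PPV}>P_A$ be known. Suppose the family $\mathcal C$ of sets $\hat{\mathcal T}$ with*
$$|\hat{\mathcal T}|=\rho s,\qquad|\hat{\mathcal T}\cap\mathcal T|=\mathsf{PPV}\,|\hat{\mathcal T}|$$
*is nonempty. Put*
$$\Delta=\frac{\rho\,(\mathsf{PPV}-P_A)}{1-P_A},\qquad K=(1+a)s+81r.$$
*If $H$ is $K$-sparse observable, then for all but a fraction $\delta$ of the priors in $\mathcal C$, a polynomial-time decoder satisfies (19) with probability at least $1-\delta$.*

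*Proof.* The decoder obtains $s=|\hat{\mathcal T}|/\rho$ from its input. It runs the decoder of Theorem 5.6 with
$$q_1=\rho\,\mathsf{PPV},\qquad q_0=\frac{\rho(1-\mathsf{PPV})P_A}{1-P_A},$$
and failure probability $\delta^2/M^2$. Then $q_1-q_0=\Delta$. The factor $\ell$ at most triples, so $r$ grows by a factor of at most $81$.

Under the Bernoulli prior with these rates, $\hat{\mathcal T}\in\mathcal C$ means that two independent binomial variables equal their means. These means are integers, hence modes. The event therefore has probability at least $1/((s+1)(M-s+1))\ge M^{-2}$. Conditionally on it, $\hat{\mathcal T}$ is uniform on $\mathcal C$. So the failure probability averaged over $\mathcal C$ is at most $\delta^2$, and Markov's inequality gives the claim. ∎

**Remark 5.8.** Suppose the hypotheses of [1] also hold, with $\mu_2>0$ and $K\le(a_0+1)s$. Then $\underline\sigma_K>\mu_2$ by Remark 3.2. Evaluated at the actual noise, (19) is at most (3) whenever $\|\mathbf e_{\mathcal T^c}\|_1\ge\sqrt{a_0s}\,\|\mathbf e_{\mathcal T^c}\|$. This includes noise entries of equal magnitude, since $M-s\ge2a_0s$. For noise concentrated on few channels, (3) can be smaller.

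The two decoders can be combined if a number $0<\mu\le\underline\sigma_K$ is known. Project the weighted $\ell_1$ estimate onto the ball of radius $(1+a)\varepsilon/\mu$ around $\hat{\mathbf x}$. Whenever (19) holds, this ball contains $\mathbf x$. The resulting error is then at most that of the weighted $\ell_1$ decoder, and also at most $2(1+a)\varepsilon/\mu$.

## 6 Application Example

Suppose the channels are scalar and every $n$ rows of $H$ are linearly independent. Then $H$ is $(M-n)$-sparse observable, however badly its rows are scaled or aligned. Choose $a=(1-P_A)/2$, so that $M-(1+a)s\ge(1-P_A)M/2$. Corollary 5.7 applies as soon as
$$M\ge\frac{c_1\,n\,\ell^4}{(1-P_A)\,\rho^4\,(\mathsf{PPV}-P_A)^4}\tag{23}$$
for an absolute constant $c_1$. By Theorem 4.1, even a perfect prior requires $M\ge n/(1-P_A)$. For fixed $P_A$, $\rho$ and $\mathsf{PPV}$, the dependence of (23) on $n$ is thus optimal up to logarithms.

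For instance, take $P_A=0.9$, $\rho=1$ and $\mathsf{PPV}=0.91$, so that $\Delta=0.1$. Then $91\%$ of the flagged channels and $81\%$ of the unflagged channels are attacked, so neither group has a safe majority. Nevertheless, $\tilde O(n)$ channels suffice for recovery from almost all such priors.

Because of the size of the constants, this is a statement about scaling. It gives no guarantee for a small network such as the 14-bus system simulated in [1].

## 7 Conclusion

A support prior with independent errors and known rates lowers the required order of sparse observability from $2s$ to $(1+o(1))s$, provided $s$ is large compared with $n\ell^4/\Delta^4$. Recovery then takes polynomial time, needs no isometry property, and has an error constant close to one. For almost all priors of a given size and precision, it suffices that the precision exceed the attack fraction. The leading coefficient of the order and the error constant cannot be lowered below one, even with a perfect prior.

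Several questions remain open. We do not know whether the factor $(a\Delta)^{-4}$ in the additive term can be reduced, or whether its constant can be made practical. It would also be useful to obtain the error constant of Theorem 5.6 without known rates, and to update the weights recursively as the horizon moves.
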